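# AllRisk: An Insurance Scheme for Independent Tasks under Arbitrary Slowdowns and Crashes, with Logarithmic Speed per Task Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Copying a task across clusters insures it against slow and unreachable clusters. The flowtime guarantees known for such insurance assume a model of cluster performance. We determine the cost of having no model. An adversary sets the rate of each of $m$ slots on each of $L$ task types at every moment, and may crash slots, which erases their progress. Tasks of one type have sizes within a factor of two. The benchmark is an offline schedule that knows all of this in advance.

We design AllRisk, a deterministic central scheduler that observes only job releases and completions. For single-task jobs, it is $O(L\log m)$-speed **1-competitive** in total weighted flowtime. This speed is optimal up to a constant factor for every $L$ and every $m\ge4$. Below it, no algorithm has a finite competitive ratio, even with randomization and full monitoring. Without copies, no speed suffices. For jobs with precedence constraints of depth $d$ on at most $N$ tasks of one type, with the number of tasks known at release, a variant is $O(Ld\log^2(mN))$-speed 3-competitive. Speed $\Omega(\sqrt d)$ can be necessary for such jobs.

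## 1 Introduction

Edge clusters become overloaded, lose their connections and crash. Wang, Qian and Lu [1] proposed PingAn, which protects a task by starting copies in several clusters and keeping the first result. PingAn avoids monitoring remote tasks. It selects clusters using speed distributions and failure probabilities estimated from logs.

Two problems remain. The competitive analysis in [1] expressly leaves out unreachable clusters, although they are a main reason to insure. Moreover, logs need not predict outages, which may be correlated across clusters and may last arbitrarily long. We therefore ask whether copying can guarantee good flowtimes with no assumption on the failures, and how much extra speed this takes.

The scheduler faces a conflict. If only one slot is working, that slot should run the most important task. If all slots are working, they should run different tasks. The scheduler does not know which case holds, and new tasks keep arriving. Even one neglected task can make the competitive ratio unbounded, because all slots may then stop for a long time.

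AllRisk resolves the conflict with two ideas. First, each slot repeatedly sweeps through pools of the most important tasks, halving the pool size at each step. We show that sweeps can be charged to completions of important tasks. Second, a slot that wastes a copy doubles its *premium*, and slots are spread over a pool so as to balance premiums. This keeps every sweep to $O(\log m)$ copies, however long the system runs.

Our three main contributions are as follows.

- **An optimal guarantee.** For single-task jobs of $L$ types, AllRisk with speed $O(L\log m)$ never has more unfinished weight than any offline schedule (Theorem 3).
- **A matching lower bound.** For $m\ge4$, a finite competitive ratio requires speed $\Omega(L\log m)$. For $L\le\frac14\log_2m$, this holds even if slot speeds do not depend on the type and types differ only in size (Theorem 5). Without copies, no speed suffices (Proposition 6).
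- **Precedence constraints.** If each job has at most $N$ tasks of one type, a known task count and depth at most $d$, then speed $O(Ld\log^2(mN))$ gives ratio 3 (Theorem 4). A polynomial dependence on $d$ is unavoidable (Proposition 7).

## 2 Related Work

**Cloning under a performance model:** Xu and Lau [2] and PingAn [1] analyze cloning through expected speedup functions. Xu et al. [3] obtain a $(1+\varepsilon)$-speed $O(1/\varepsilon)$-competitive algorithm for identically distributed stationary service processes with checkpointing. Our guarantee needs more speed, but it holds for every realization of the rates and uses no checkpoints.

**Flowtime on heterogeneous machines:** In the speed augmentation model [4], speed $1+\varepsilon$ gives a constant ratio on unrelated machines [5] and on support-submodular rate polytopes [6]. There the rates are fixed and known. Lindermayr, Megow and Rapp [7] study completion times when speeds are fixed but not known precisely. Our rates change arbitrarily and are never revealed.

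**Scheduling under adversarial failures:** Kalyanasundaram and Pruhs [8] use redundancy against faults for makespan and average completion time, with static release times. The work closest to ours is by Georgiou and Kowalski [9] and Fernández Anta et al. [10], who compare pending tasks with an offline optimum under arrivals and crashes. On identical processors without a central scheduler, for example, [10] has at most $\mathrm{OPT}+O(m^2)$ pending tasks at constant speed when the size ratio is constant. An additive term gives no flowtime guarantee, since the extra tasks may wait through a long outage. We determine the speed needed to remove that term with a central scheduler, allowing weights and arbitrary rates.

**Asynchronous task allocation:** The Write-All literature bounds the total work of unreliable processors [11, 12], also when tasks arrive dynamically [13]. Spreading processors evenly over unfinished tasks comes from this literature. So does the halving adversary behind the $\Omega(n\log n)$ work bound of [12], which our lower bounds adapt. Our premiums are related to exponential weights in online load balancing [14]. Bounds on total work do not say which tasks are finished or when, and flowtime depends on both.

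## 3 System Overview and Insurance Problem

### 3.1 Slots and Copies

The clusters together have $m\ge2$ slots. A task has one of $L$ types and a size in $[1,2]$. Slot $i$ has an arbitrary piecewise constant rate $v_{i\ell}(t)\ge0$ for type $\ell$. A slot may divide its time among copies. Under speed augmentation $s$, a type-$\ell$ copy that has a fraction $x$ of slot $i$ progresses at rate $s\,x\,v_{i\ell}(t)$.

Progress cannot be transferred between copies. A task completes, permanently, when one copy's progress reaches its size. A *crash* resets all copies on a slot to zero, after which the slot restarts its assigned copies. A bounded time interval contains finitely many crashes and rate changes.

The scheduler is reliable. It learns of releases and completions immediately and can then reassign slots.

### 3.2 Quantification of Cluster Performance

An unreachable cluster is a set of slots with rate zero. A type can specify an operation, an input location and a size class. Its rate can then be the minimum of a processing speed and a transfer speed, as in [1]. Rates do not depend on the scheduler's decisions, so we do not model contention among copies for shared bandwidth.

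An important special case has type-independent speeds $u_i(t)$ and known sizes in $[1,P]$. Grouping sizes by powers of two and rescaling gives $L=\lfloor\log_2P\rfloor+1$ types.

### 3.3 Formulation

Finitely many jobs arrive online. Job $j$ has release time $a_j$ and weight $w_j>0$. Its weight and type are revealed at release. Unless stated otherwise, a job is one task. It is *alive* from $a_j$ until its completion time $f_j$. The objective is

$$\sum_j w_j(f_j-a_j)=\int_0^\infty \sum_{j\text{ alive at }T}w_j\;dT. \tag{1}$$

An algorithm is *$s$-speed $c$-competitive* if, with speed $s$, its expected cost on every instance is at most $c$ times that of every offline schedule with speed 1. The offline schedule knows all jobs, rates and crashes in advance. No additive term is allowed.

**The Difficulty of the Problem:** All rates may drop to zero at any time, for any duration. A competitive algorithm must therefore have finished every released job whenever some offline schedule has. Yet the offline schedule knows which slots will work and never needs a second copy.

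## 4 AllRisk Insurance

### 4.1 Algorithm Design

Each slot divides its time equally among the types seen so far, and each type is scheduled separately. We therefore describe one type, which has speed at least $\sigma=s/L$. Jobs are prioritized by decreasing weight, with fixed tie-breaking. An *event* is one release or one completion. Simultaneous events are handled one at a time.

Let $H=\lceil\log_2m\rceil$ and $G=2H+2$. There are *pools* $H,H-1,\dots,0$. Pool $k$ has at most one open *round*. A round fixes a list of at most $2^k$ jobs of highest priority and closes when at most $2^k/4$ of them are alive.

A *sweep* of a slot passes through *levels* $0,\dots,G-1$. Levels $2(H-k)$ and $2(H-k)+1$ belong to pool $k$ and share its round. Having two levels ensures that a slot which only waits for rounds to close sees one round from beginning to end.

A slot is *seated* on a job while it runs a copy of that job, and it discards the copy when unseated. Slot $i$ carries a premium $\phi_i$. The *load* of a job at a level is the total premium of that level's slots seated on it. Initially all slots wait.

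**Algorithm 1: AllRisk for one type.** Here $U$ is the current number of alive jobs.

```
SEAT(i):
  seat i on an alive job of its round with least load at i's level

ENTER(i, g):
  if g = G:                                      // the sweep ends
    if U = 0: i waits
    else: φ_i ← 1; ENTER(i, 0)
  else, with k the pool of level g:
    if pool k has no open round and U > 2^k/4:
      open a round listing the min(U, 2^k) alive jobs of highest priority
    if pool k has an open round: put i at level g; SEAT(i)
    else: ENTER(i, g+1)                          // i skips level g

On a release:
  for each waiting slot i: φ_i ← 1; ENTER(i, 0)

On the completion of job y:
  1. At each level, unseat the slots seated on y.
     The one seated last WINS. The others double their premiums.
  2. For each k, close the round of pool k if at most 2^k/4 of its
     jobs are alive, and unseat its slots.
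  3. For each unseated slot i in turn, with g its level:
       if i won or its round closed: ENTER(i, g+1)
       else: SEAT(i)
```

A win is only bookkeeping: the winner need not be the slot that completed the job. The algorithm never uses rates, progress, exact sizes or crash reports.

### 4.2 Analysis of AllRisk

We first show that sweeps are short.

**Proposition 1.** *A slot is seated at most $5G$ times in one sweep.*

*Proof.* See Appendix A.1.

Next we bound the number of sweeps. Fix a type, a time $T$ and a prefix $J$ of that type's priority order. Number its events up to time $T$ by $1,\dots,E$, and let index 0 denote the initial state. Define

- $B(e)$, the number of jobs of $J$ alive after event $e$;
- $F(e)$, the number of jobs of $J$ completed in events $e+1,\dots,E$.

Suppose that $B(E)>0$. Let $e^*$ be the last index with $B(e^*)\le\frac34F(e^*)$. It exists because $B(0)=0$, and it is smaller than $E$. Call events $e^*+1,\dots,E$ *critical*, and put $F^*=F(e^*)$.

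**Proposition 2.** *At most $24(F^*+1)$ sweeps, over all slots, both begin and end in critical events.*

*Proof.* See Appendix A.2.

With enough speed, each execution in an offline schedule forces many sweeps. The two propositions therefore limit what that schedule can complete.

**Theorem 3.** *Let the jobs be single tasks of $L$ types, and let $s\ge4000L(\lceil\log_2m\rceil+1)$. At every time, and for every prefix of each type's priority order, AllRisk has no more alive jobs in that prefix than any offline schedule with speed 1. In particular, AllRisk is $s$-speed 1-competitive in total weighted flowtime.*

*Proof.* See Appendix A.3.

The prefix statement holds for any fixed priority order that is known on the released jobs. With jobs ordered by deadline, AllRisk meets all deadlines whenever an offline schedule does. With jobs ordered by release time, its maximum flowtime is at most the offline optimum. We have not optimized the constant.

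## 5 Jobs with Precedence Constraints

Now let job $j$ consist of $n_j\le N$ tasks of one type. A task is *ready*, and may run, once its predecessors are complete. Every chain has at most $d$ tasks. The algorithm knows $N$ and learns $n_j$ at release. It needs to see a task only when the task becomes ready.

Set $H=\lceil\log_2\max(m,2N)\rceil$ and $G=2H+2$. Prioritize jobs by decreasing $w_j/n_j$, and change Algorithm 1 in three ways.

1. A round of pool $k$ lists the longest prefix of the alive jobs with $\sum n_j\le2^k$. It can be opened if this prefix is nonempty, and it closes when all listed jobs are complete.
2. A round proceeds in *waves*. A wave consists of the unfinished tasks of listed jobs that are ready when it starts. The next wave starts when all of these are complete. Seats, loads and wins refer to the tasks of the current wave.
3. A slot's premium is reset to 1 whenever it enters a level or its round starts a wave.

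**Theorem 4.** *For such jobs, the modified algorithm is $O(Ld\log^2(mN))$-speed 3-competitive in total weighted flowtime.*

*Proof.* See Appendix A.4.

## 6 The Price of Insurance

The following bounds hold for randomized algorithms against an oblivious adversary. The algorithm may know the sizes and precedence constraints of released jobs, and may observe all current rates and progress.

**Theorem 5.** *For single-task jobs, no $s$-speed algorithm has a finite competitive ratio in either of the following cases.*

*(a) $m\ge4$ and $s<L(\lfloor\log_2m\rfloor-1)/48$. This holds with unit sizes, unit weights, all releases at time 0 and no crashes.*

*(b) $L\le\frac14\log_2m$ and $s<L\lfloor\log_2m\rfloor/32$, even if speeds are type-independent. The weighted jobs have $L$ sizes, with ratio $\max(2,4s)$ between consecutive sizes.*

*Proof.* See Appendix A.5.

Thus the speed threshold is $\Theta(L\log m)$. At that order of speed, the best ratio drops from infinity to at most one.

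For type-independent speeds and sizes in $[1,P]$ with $P\le m$, choose in (b) the largest admissible $L$ whose sizes fit in this range. The threshold then lies between

$$\Omega\!\left(\log m\left(1+\frac{\log P}{\log\log m}\right)\right)\quad\text{and}\quad O\big(\log m\,(1+\log P)\big).$$

Neither the copies nor the dependence on depth can be removed.

**Proposition 6.** *An algorithm that keeps at most one copy of a task at a time has no finite competitive ratio at any speed. This holds with restarts allowed, two slots and one job.*

**Proposition 7.** *For each integer $s\ge1$, no $s$-speed algorithm has a finite competitive ratio on jobs of depth at most $15s^2$. This holds with one type, unit sizes and weights, and $m$ and $N$ polynomial in $s$.*

*Proofs.* See Appendix A.6.

## 7 Conclusion

For single-task jobs, insurance against arbitrary slowdowns, outages and crashes costs speed $\Theta(\log m)$ per task type. At that speed, a scheduler with no performance model matches a clairvoyant one, and monitoring cannot lower the order of the speed.

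Our bounds for precedence constraints are not tight, and they do not cover jobs that mix task types. The threshold for type-independent speeds with many more than $\log m$ size classes also remains open.

## Appendix A

### A.1 Proof of Proposition 1

We begin with two counting facts.

First, a slot leaves each level at most once per event. Indeed, pool 0 is never skipped while a job is alive, and otherwise the slot stops at the end of its sweep.

Second, each listed job produces at most one win per level. During a round of pool $k$, each of its levels therefore has at most $2^k$ wins and at most $m+2^k$ entries.

Since $2^H<2m$, these facts give:

> $(*)$ If a round is open at the end of event $e$, then each of its levels has at most $3m$ departures from the round's opening event through $e$.

Here at most $m$ departures occur in the opening event, and all later ones are wins.

**Step 1: one round.** Fix a round of pool $k$ and one of its levels. Let $\Psi$ be the sum, over all entries to this level in this round so far, of the slot's current premium, or of its premium at departure if it has left.

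Suppose that a listed job $y$ completes when $n$ listed jobs, including $y$, are alive. The premiums that double sum to the load that $y$ had just before the winner was seated. At that moment each of the $n$ jobs had at least this load. None of their loads has decreased since, because a slot is unseated only when its job completes or its round closes. So the doubling adds at most $\Psi/n$ to $\Psi$.

The values of $n$ are distinct integers in $(2^k/4,2^k]$, and

$$\prod_{2^k/4<n\le2^k}\left(1+\frac1n\right)=\frac{2^k+1}{\lfloor2^k/4\rfloor+1}\le4.$$

Hence $\Psi$ is always at most four times the total premium brought in by the entries so far.

**Step 2: all levels.** For an interval $I$ of consecutive events, let $N_g(I)$ and $\Phi_g(I)$ be the number and total premium of entries to level $g$ during $I$, including skips. We claim that, for every $I$ and $g<G$,

$$\Phi_g(I)\le4^g\big(N_g(I)+4mg\big). \tag{2}$$

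For $g=0$, every entry has premium 1. Assume (2) for $g$, and consider the pool of level $g$. If it has a round open just before $I$, extend $I$ backwards through the event that opened this round. Call the resulting interval $I'$. If there is no such round, let $I'=I$.

Every entry to level $g+1$ during $I$ is a departure from level $g$. It is either a skip during $I$ or a departure from a round opened during $I'$. Step 1 gives $\Phi_{g+1}(I)\le4\Phi_g(I')$.

The entries to level $g$ during $I'$ exceed its departures during $I'$ by at most $m$. By $(*)$, at most $3m$ of those departures precede $I$. Thus $N_g(I')\le N_{g+1}(I)+4m$. Applying (2) to $I'$ proves the claim for $g+1$.

**Step 3: one sweep.** Suppose that a slot is seated at level $g$ in event $e$. Let $I$ run from the opening of its round through $e$. By $(*)$, $N_g(I)\le4m$. By Step 1 and (2), the slot's premium is at most

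$$4^{g+1}(4m+4mg)\le4^G\cdot4mG\le2^{4G}.$$

So it has doubled at most $4G$ times in this sweep. Every seating is either the first at its level or follows a doubling. There are therefore at most $G+4G$ seatings. ∎

### A.2 Proof of Proposition 2

Every critical event $e$ satisfies $B(e)>\frac34F(e)$, and in particular $B(e)\ge1$. Let $\kappa(e)$ be the least integer $k\ge0$ with $F(e)<2^k$. This is nonincreasing in $e$. Let $P_k$ be the interval of critical events with $\kappa=k$, and let $P_{>H}$ be the interval of those with $\kappa>H$.

**Claim (i).** *For $k\le H$, pool $k$ is not skipped in $P_k$, and none of its rounds both opens and closes in $P_k$.*

A skip in event $e$ would give $1\le B(e)\le2^k/4$. Then $k\ge2$ and $F(e)<2^k/3$, so $\kappa(e)<k$.

Now suppose that a round opens in $e\in P_k$ and closes in $e'\le E$. Since $J$ is a prefix, the round lists $\min(B(e),2^k)>\frac34F(e)$ jobs of $J$. At most $2^k/4$ of them are alive after $e'$. Therefore

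$$F(e')<F(e)-\tfrac34F(e)+2^k/4<2^{k-1}.$$

For $k\ge1$, this means that $e'\notin P_k$. For $k=0$, we have $F(e)=0$ and the list is one job of $J$, so the round cannot close by event $E$. This proves the claim.

**Claim (ii).** *Pool $H$ is not skipped in $P_{>H}$. During each of its rounds that opens and closes in $P_{>H}$, $F$ decreases by at least $2^{H-1}$.*

In these events $B>\frac34\,2^H$. So the pool is not skipped, and a new round lists more than $\frac34\,2^H$ jobs of $J$. At most $2^H/4$ of them survive the round. This proves the claim.

We now count the sweeps according to where they begin.

**Sweeps that begin with $\kappa\le H$.** Take the largest $k$ such that the slot leaves the second level of pool $k$ in an event with $\kappa\ge k$. Such a $k$ exists, because $k=0$ qualifies. The slot entered pool $k$ in an event with $\kappa\le k$: for $k=H$ by assumption, and otherwise by the maximality of $k$. Its whole stay in pool $k$ therefore lies in $P_k$.

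By Claim (i), the slot skips neither level, and pool $k$ closes at most one round in $P_k$. The slot leaves the two levels in different events. Hence at least one of these departures is a win in pool $k$ during $P_k$.

Again by Claim (i), these wins occur in at most two rounds. Each round has two levels, so there are at most $4\cdot2^k$ such wins. The number of these sweeps is at most

$$\sum_{k\le\kappa(e^*)}4\cdot2^k<8\cdot2^{\kappa(e^*)}\le16(F^*+1).$$

**Sweeps that begin in $P_{>H}$.** If there are any, then $F^*\ge2^H$. Each of them enters a round of pool $H$ at level 0. By Claim (ii), at most $2+F^*/2^{H-1}\le4F^*/2^H$ rounds are involved. Each has at most $m+2^H\le2^{H+1}$ entries at level 0. This gives at most $8F^*$ sweeps.

Adding the two bounds completes the proof. ∎

### A.3 Proof of Theorem 3

Fix a type, a prefix $J$, a time $T$ and an offline schedule. We may assume that $B(E)>0$. Let $t^*$ be the time of event $e^*+1$. The number of jobs of $J$ released in critical events is

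$$A=B(E)-B(e^*)+F^*\ge B(E)+F^*/4. \tag{3}$$

Let $X$ be the number of these jobs that the offline schedule completes by time $T$.

For each slot, cut $[t^*,T]$ into pieces at its crashes. Each of the $X$ jobs is completed by a copy that makes its progress within one piece. Suppose that a piece accounts for $u\ge1$ of them. The slot's rate for this type integrates to at least $u$ over the piece, so AllRisk has at least $\sigma u$ units of work available there.

A job is alive throughout $(t^*,T]$, so the slot never waits. Within the piece, a seating uses at most two units of work before its job completes. By Proposition 1, a sweep uses at most $10G$ units. Discarding the first and last sweeps that receive work in the piece, at least

$$\frac{\sigma u}{10G}-2\ge192u$$

sweeps lie in its interior. Here we used $\sigma\ge2000G$. All these sweeps begin and end in critical events.

Summing over pieces and slots, Proposition 2 gives $192X\le24(F^*+1)$. If $F^*=0$, the integer $X$ is zero. If $F^*\ge1$, then $X\le(F^*+1)/8\le F^*/4$. In both cases, (3) shows that the offline schedule has at least $A-X\ge B(E)$ jobs of $J$ alive at time $T$.

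Finally, the jobs of one type with weight greater than $\theta$ form a prefix. Integrating over $\theta>0$ and summing over types compares the alive weights at time $T$. Integrating over $T$ and using (1) proves 1-competitiveness. ∎

### A.4 Proof of Theorem 4

Events are now job releases and task completions. Pool $H$ is never skipped while a job is alive, so the algorithm is well defined. The listed jobs of a round of pool $k$ have at most $2^k$ tasks. Each level therefore still has at most $2^k$ wins and $m+2^k$ entries per round.

**Length of a sweep.** Each wave reduces the remaining depth of every unfinished listed job, so a round has at most $d$ waves. Every participant joins a wave with premium 1. The argument in Step 1 of A.1, with $n$ ranging over $1,\dots,2^k$, bounds all premiums by

$$(m+2^k)(2^k+1)\le2^G.$$

A slot is thus seated at most $G+1$ times per wave at a given level, and at most $dG(G+1)$ times per sweep.

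**Number of sweeps.** Fix a type, a prefix $J$ and a time $T$. Redefine $B(e)$ as $\sum n_j$ over the jobs of $J$ alive after event $e$. Let $Z(e)$ be $B(e)$ plus $\sum n_j$ over the jobs of $J$ released in events $e+1,\dots,E$. Then $Z$ is nonincreasing and $Z(E)=B(E)$, which we may assume to be positive.

Let $e^*$ be the last index with $B(e^*)\le Z(e^*)/2$. Call the later events critical, and put $Z^*=Z(e^*)$. Let $\kappa(e)$ be the least $k\ge0$ with $Z(e)\le2^k$. Define $P_k$ and $P_{>H}$ as before.

In an event $e\in P_k$, the alive jobs of $J$ form a nonempty prefix with at most $2^k$ tasks. So pool $k$ is not skipped, and a new round lists all these jobs. If that round closes in $e'\le E$, then

$$1\le Z(e')\le Z(e)-B(e)<2^{k-1},$$

so $e'\notin P_k$. This is Claim (i).

In $P_{>H}$ we have $B>2^{H-1}$. A new round of pool $H$ lists jobs of $J$ with at least $\min(B,2^H-N)\ge2^{H-1}$ tasks, and all of them complete before it closes. This is Claim (ii), with $Z$ in place of $F$.

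Since $2^{\kappa(e^*)}<2Z^*$, the count in A.2 gives at most $16Z^*+8Z^*=24Z^*$ sweeps that begin and end in critical events.

**Comparison.** The jobs of $J$ released in critical events have at least $Z^*/2$ tasks. Suppose that the offline schedule completes $X$ of these tasks by time $T$. For $\sigma\ge292\,dG(G+1)$, the argument of A.3 produces at least $144X$ sweeps. Hence $X\le Z^*/6$.

The jobs of $J$ alive in the offline schedule therefore have $\sum n_j\ge Z^*/3\ge B(E)/3$. Apply this to the prefix with $w_j/n_j>\theta$ and integrate over $\theta$. Summing over types shows that AllRisk's alive weight is at most three times the offline alive weight. Equation (1) completes the proof. ∎

### A.5 Proof of Theorem 5

We describe adaptive adversaries against deterministic algorithms. Each ends with a *freeze* of length $\Lambda$, during which some job that the algorithm has not finished cannot progress. Afterwards all rates are positive.

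Each adversary makes a bounded number of choices, each among finitely many options. Its instances therefore form a finite family, whose size does not depend on $\Lambda$ or on the weights. Every deterministic algorithm fails on some member. A randomized algorithm thus fails on some fixed member with probability at least the reciprocal of the family's size. It suffices to make the ratio on failure arbitrarily large.

Both constructions use batches of $n=2^{R-1}$ equal jobs, all initially *guarded*. A slot is *blocked* for a batch if it has performed at least half the work of some guarded job in it.

A *cut* chooses one such job for each blocked slot. It then unguards the half of the guarded jobs that were chosen most often, or the last job if only one remains. Exactly $R$ cuts exhaust a batch. A cut with $b$ blocked slots accounts for at least $b/2$ slot–job pairs, each carrying half a job's work. No pair is counted twice.

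**Part (a).** Let $R=\lfloor\log_2m\rfloor-1$, so that $n\le m/4$. Release one batch of unit jobs of each type at time 0. A slot is *retired* for a type once it has had rate 1 for that type for total time at least 1.

Divide time into ticks of length $\min\{1/2,1/(2s)\}$. At the start of each tick, do the following for each type.

1. Cut its batch as long as at least $m/2$ slots are blocked.
2. If a guarded job remains and at least $n$ slots are retired, freeze: give this type rate 0 everywhere, and all other types rate 1.
3. Otherwise, if a guarded job remains, give this type rate 1 on the slots that are neither blocked nor retired. All its other rates are 0.

The algorithm does at most $1/2$ unit of work per slot in a tick, so no guarded job completes.

While a type has guarded jobs and no freeze has occurred, more than $m/4$ slots have rate 1 for it. Each slot has that rate for total time less than $3/2$. So by time 6, either a freeze has occurred or every batch is exhausted.

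In the latter case, the cuts account for at least $LRm/8$ units of work. At most $6sm$ units are available, which contradicts $s<LR/48$.

A freeze therefore occurs, and the algorithm pays at least $\Lambda$. The offline schedule completes the frozen batch beforehand, using one retired slot per job. It completes the other batches within $Ln$ further time units. Its cost does not depend on $\Lambda$, so the ratio is unbounded.

**Part (b).** Let $R=\lfloor\log_2m\rfloor-2L\ge\lfloor\log_2m\rfloor/2$, so that $s<LR/16$. Since $2\cdot4^Ln\le m$, we can set aside $4^Ln$ *main* slots and $n$ *reserve* slots.

Put $\Gamma=\max(2,4s)$ and $q_\ell=\Gamma^\ell$, and let $\omega>1$ be a parameter. Giving a slot *capacity* $q$ means running it at speed 1 for time $q$. Slots have speed 0 otherwise.

We define $\mathrm{Attack}(\ell,M)$ for a set $M$ of at least $4^\ell n$ main slots. For $\ell=0$, it gives each slot of $M$ capacity 1. For $\ell\ge1$, it releases a batch with size $q_\ell$ and weight $\omega^{-\ell}$. A slot of $M$ is retired once it has received capacity at least $q_\ell$ since this release. The procedure repeats these steps.

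1. Cut the batch as long as at least $|M|/2$ slots of $M$ are blocked, counting only slots of $M$.
2. If no guarded job remains, give each reserve slot capacity $q_\ell$, crash the reserve slots and return.
3. If at least $n$ slots of $M$ are retired, freeze all slots.
4. Otherwise call $\mathrm{Attack}(\ell-1,M')$, where $M'$ consists of the slots of $M$ that are neither blocked nor retired. Note that $|M'|>|M|/4$.

By induction, a call with index $\ell$ gives each slot of $M$ capacity at most $2q_\ell$. For $\ell\ge1$, this follows from $q_\ell+2q_{\ell-1}\le2q_\ell$. Every call that returns gives the main slots capacity at least 1, so the number of calls is bounded.

In one subcall, the algorithm does at most $2sq_{\ell-1}\le q_\ell/2$ work on each slot of $M'$. While a job of size $q_\ell$ is guarded, a reserve slot does at most $sq_{\ell-1}<q_\ell$ work between crashes. Hence no guarded job completes.

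Consider a call with $\ell\ge1$ that returns. Its cuts account for at least $R|M|q_\ell/8$ work on its own batch, performed by $M$ during the call. This is at least $R/16$ times the capacity that $M$ received in the call.

Run $\mathrm{Attack}(L,\cdot)$ on all main slots, and suppose that it returns. For each $\ell\ge1$, the calls with index $\ell$ partition the capacity given to the main slots. The total work on these slots is therefore at least $LR/16$ times their capacity. This contradicts $s<LR/16$.

So some call, with index $\ell$, freezes the system. The algorithm then has an alive job of weight $\omega^{-\ell}$.

The offline schedule completes the batch of every returned call on the reserve slots, and the current batch on the retired slots. Only the batches of enclosing calls remain. Their total weight is at most $Ln\omega^{-\ell-1}$. For sufficiently large $\Lambda$, the ratio is at least $\omega/(2Ln)$, and $\omega$ is arbitrary. ∎

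### A.6 Proofs of Propositions 6 and 7

The reduction from randomized to deterministic algorithms in A.5 applies to both proofs.

**Proposition 6.** Release one unit job and use ticks of length $\min\{1/2,1/(2s)\}$. In each tick, give rate 0 to a slot that starts the tick holding a copy with progress at least $1/2$. Give every other slot rate 1.

The job never completes. At least one of the two slots runs in each tick, so by time 3 some slot has run for total time at least 1. The offline schedule completes the job on that slot. Now freeze both slots. ∎

**Proposition 7.** Put

$$c=2s,\quad n=2s+1,\quad c'=s(c+2)+1,\quad W=snc'(n+2)+1,\quad m=nW.$$

Release jobs $1,\dots,n$ at time 0. Each is a sequence of $n+1$ segments, and a segment must be complete before the next begins. A segment is a chain followed by a stage of $W$ parallel tasks. Every chain has $c$ tasks, except that segment $j+1$ of job $j$ has a chain of $c'$ tasks. The depth is $nc+c'+n+1=6s^2+6s+3\le15s^2$.

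There are phases $0,\dots,n+1$. Each has a *narrow part* followed by a *burst*, in which all slots run at rate 1 for one time unit. All slots crash after each narrow part and each burst.

In the narrow part of phase 0, one slot runs for time $c$. The algorithm completes at most $sc$ tasks there, so some job $j^*$ has fewer than $s$ completed tasks. In each later narrow part, $n$ slots run for time $c'$. The one exception is phase $j^*+1$, where they run for time $c$. After the last phase, freeze all slots.

The offline schedule runs segment $h+1$ of $j^*$ in phase $h$, and segment $h$ of every other job in phase $h$. No long chain falls in phase 0 or phase $j^*+1$. It therefore completes every job before the freeze.

Suppose that the algorithm completes $j^*$ before the freeze. It does less than $W$ work in all narrow parts together, so each of the $n+1$ parallel stages of $j^*$ has a task executed in a burst. Choose one such burst for each stage.

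In a part of duration $\tau$, the algorithm advances at most $s\tau$ tasks along a chain. The first chain still has more than $s$ tasks when burst 0 starts, so burst 0 is not chosen. Consecutive stages are separated by more than $s$ chain tasks, so the chosen bursts are distinct. Stage $h$ must therefore use burst $h$, for each $h=1,\dots,n+1$.

The long chain of $j^*$ then runs within bursts $j^*$ and $j^*+1$ and the narrow part between them. These last $c+2$ time units in total, and $s(c+2)<c'$. This is a contradiction, so $j^*$ stays alive throughout the freeze. ∎
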